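# Gaunt networks are universal at every band limit except three

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaunt product is a fast substitute for the Clebsch–Gordan product in rotation equivariant networks. It omits all antisymmetric couplings, and in practice its output is cut off at a fixed degree $L$. This paper determines exactly what the two restrictions cost. With all hidden features of degree at most $L$, Gaunt networks approximate every continuous $O(3)$ invariant function of inputs of degree at most $L$. They approximate every continuous $O(3)$ equivariant map between such signals if and only if $L\neq3$. For $L=3$ there is exactly one obstruction, which we describe.

## 1. Introduction

Many networks for three dimensional data store their features as spherical harmonic coefficients of degree at most $L$. Features interact through the Clebsch–Gordan product, whose standard sparse implementation takes $O(L^5)$ operations. Luo et al. (2024) proposed to multiply the corresponding functions on the sphere instead. This *Gaunt product* takes $O(L^3)$ operations, or $O(L^2\log^2L)$ with fast transforms (Xie et al., 2025).

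The Gaunt product is commutative, so it misses couplings such as the cross product. Xie et al. (2025) quantified this loss for a single layer, and left open whether the rest of a network can compensate for it. Several recent constructions restore the missing couplings (Xie et al., 2026; Heyraud et al., 2026; Liang et al., 2026). The same issue arises for spherical CNNs and neural operators with isotropic filters (Esteves et al., 2018; Bonev et al., 2023). Their expressivity is regarded as limited (Esteves et al., 2020), although experiments suggest that the limitation may be harmless (Defferrard et al., 2020).

Existing universality proofs do not decide the question. Dym & Maron (2021) and Li et al. (2022) express all equivariant polynomials, using every coupling and hidden features of unbounded degree. Hordan et al. (2026) bound the degree needed for point clouds in terms of the number of points. The closest algebraic work is that of Mendes & Radeschi (2020), who characterize the invariant rings of finite groups among algebras closed under the Laplacian. Their algebras contain products of arbitrarily high degree, which a truncated network discards.

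Our starting point is the construction of Finkelshtein et al. (2022). It obtains universality from just two operations: ascending by tensor products, and descending by contractions. A Gaunt product consists of these same operations, with only the symmetric traceless part of the result retained. Their network first ascends far above the order of its input and then descends. At a fixed band limit there is no room to do this, so we reverse the order. We prove that contractions always lead down to a feature of degree at most six, which describes an axis or a Platonic solid. Ascending with this feature then recovers everything else.

The result is an exact description of the functions that Gaunt networks can approximate, for every $L$ and with no genericity assumption on the input.

### 1.1 Preliminaries

**Spherical signals and equivariance.** Let $\mathcal H_\ell$ be the real spherical harmonics of degree $\ell$. Let $P_\ell$ be the orthogonal projection onto $\mathcal H_\ell$, for the uniform probability measure on $S^2$. The signals of band limit $L$ form the space
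$$\mathcal B_L=\mathcal H_0\oplus\dots\oplus\mathcal H_L,$$
with projection $P_{\le L}$. A matrix $R\in O(3)$ acts by $(Ru)(\xi)=u(R^{-1}\xi)$. A map $F:\mathcal B_L^a\to\mathcal B_L^b$ is *equivariant* if it commutes with this action. Invariant functions are the equivariant maps with values in $\mathcal H_0=\mathbb R$.

**Tensor representations.** The space $\mathcal H_\ell$ can be identified with the symmetric traceless tensors of order $\ell$ over $\mathbb R^3$. For $u\in\mathcal H_a$ and $v\in\mathcal H_b$, the harmonic $P_{a+b-2k}(uv)$ is obtained, up to a constant, by contracting $k$ indices of $u$ with $k$ indices of $v$ and taking the symmetric traceless part.

We also use tensors over $\mathbb C^2$. Let $\mathcal S^n$ be the symmetric tensors of order $n$, or equivalently the binary forms of degree $n$. This is the irreducible representation of $SU(2)$ of *spin* $n/2$, and $\mathcal H_\ell\otimes\mathbb C\cong\mathcal S^{2\ell}$. Contracting $r$ pairs of indices with the determinant and symmetrizing gives, up to a constant, the *transvectant*
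$$(U,V)_r=\sum_{h=0}^r(-1)^h\binom rh\,\partial_X^{r-h}\partial_Y^hU\cdot\partial_X^h\partial_Y^{r-h}V .$$

**Equivariant mappings.** The Clebsch–Gordan rule states that $\mathcal S^m\otimes\mathcal S^n$ is the sum of one copy of each $\mathcal S^{m+n-2r}$, $0\le r\le\min(m,n)$, with the transvectants as projections. Gaunt's formula gives the following standard facts.

- **(G1)** For $u\in\mathcal H_a$ and $v\in\mathcal H_b$, the harmonic $P_j(uv)$ is a fixed nonzero multiple of the transvectant of order $a+b-j$, provided that this order is even and $|a-b|\le j\le a+b$. Otherwise it is zero.
- **(G2)** Every rotation equivariant quadratic map from $\mathcal H_\ell$ to a representation of spin $j$ is an equivariant linear function of $P_j(u^2)$.

The second follows from the first, since $(U,U)_r=0$ for odd $r$.

## 2. Method

### 2.1 Setup and overview

We consider networks from $\mathcal B_L^a$ to $\mathcal B_L^b$ in which every hidden channel also lies in $\mathcal B_L$. The inputs may be fields on the sphere, density coefficients of an atomic environment, or features of a larger model. In the usual terminology they have natural parity. Pseudotensor outputs, such as the handedness of a shape, are outside this setting.

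### 2.2 Equivariant layers

**Linear layers:** These are isotropic convolutions with a bias,
$$u^{out}_{c'}=\beta_{c'}+\sum_c\sum_{\ell=0}^L\gamma_{\ell cc'}P_\ell u_c^{in}.$$

**Product layers:** These keep the existing channels and append truncated Gaunt products of chosen pairs of channels,
$$u*v=P_{\le L}(uv).$$

Equivariance is verified in Proposition A.1.

### 2.3 Architecture

Let $\mathcal G(L)$ be the set of all finite compositions of these layers. Width and depth are free, while $L$ is fixed.

**Pointwise activations.** Spherical CNNs usually replace the product layer by $u\mapsto P_{\le L}\,\sigma(u)$, applied to each channel. We denote the resulting class by $\mathcal G_\sigma(L)$, and assume only that $\sigma$ is continuous and not affine.

## 3. Theoretical properties

The main result is stated precisely and proved in Appendix B.

**Theorem 3.1 (informal statement).** *For every $L$, the classes $\mathcal G(L)$ and $\mathcal G_\sigma(L)$ approximate all continuous invariant functions. For $L\ne3$ they approximate all continuous equivariant maps. For $L=3$ they approximate exactly those continuous equivariant maps that send inputs in*
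$$\mathcal E=\operatorname{span}\{1,\ xyz,\ z(x^2-y^2)\}$$
*to outputs in $\mathcal E$.*

The theorem also applies inside larger models. Consider a message passing network on a fixed graph, with node features in copies of $\mathcal B_L$, where $L\ge1$ and $L\neq3$. Its message and update functions can each be approximated by Gaunt networks, as long as they are continuous and equivariant. Neither the band limit nor the number of message passing rounds has to increase.

Universality here cannot be proved by expressing all equivariant polynomials. Proposition B.9 gives an invariant quartic that no network in $\mathcal G(L)$ expresses, however large $L$ is. We work instead with one input at a time, and classify the possible spaces of features that can be computed from it.

## 4. The exceptional band limit

We now show that the condition for $L=3$ is a real restriction. Every cubic harmonic in $\mathcal E$ has the form $z\operatorname{Re}(c(x+iy)^2)$, so it is a multiple of a rotation of $xyz$. The tetrahedral symmetry group of $xyz$ fixes only $\operatorname{span}\{1,xyz\}$ in $\mathcal B_3$. Hence every equivariant map of a *single* channel sends $\mathcal E$ to itself. This includes activation layers and $u\mapsto u*u$. By polarization, $\mathcal E$ is also closed under $*$. A network whose inputs lie in $\mathcal E$ therefore never leaves $\mathcal E$.

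Now take the equivariant polynomial map
$$F:\mathcal B_3^2\to\mathcal B_3,\qquad F(u,v)=P_2\Big(\big(P_4(u^2+v^2)\big)^2\Big),$$
and the input $u=2xyz$, $v=z(x^2-y^2)$. Then $u^2+v^2=z^2(1-z^2)^2$. Its fourth Legendre coefficient is $\frac{24}{77}-\frac{16}{35}\neq0$, and the square of the fourth Legendre polynomial has a nonzero component of degree two. So $F(u,v)$ is a nonzero multiple of $z^2-\frac13$, which is orthogonal to $\mathcal E$. On this input, no network of band limit three does better than predicting zero.

By Theorem 3.1, hidden features of degree four remove the obstruction.

## 5. Conclusion and future work

For approximation of natural parity targets, the antisymmetric couplings and all degrees above $L$ can be dropped together, with one exception at $L=3$. The proof gives no useful bound on network size. How much depth is needed to replace one Clebsch–Gordan layer? How large must the weights be near symmetric inputs? These quantitative questions remain open.

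## A. Equivariance proofs

**Proposition A.1.** *Linear, product and activation layers are continuous and equivariant.*

*Proof.* The action of $O(3)$ is orthogonal and preserves each $\mathcal H_\ell$, so it commutes with $P_\ell$. It fixes constants and commutes with pointwise operations. Continuity follows because convergence in the finite dimensional space $\mathcal B_L$ is uniform convergence on $S^2$. ∎

## B. Expressive power proofs

**Theorem B.1 (Reformulation of Theorem 3.1).** *Let $F:\mathcal B_L^a\to\mathcal B_L^b$ be continuous and equivariant. If $L\neq3$, then $F$ is a limit of networks in $\mathcal G(L)$, uniformly on compact sets. If $L=3$, this holds if and only if $F(\mathcal E^a)\subseteq\mathcal E^b$. The same statements hold for $\mathcal G_\sigma(L)$.*

Invariant functions satisfy the last condition because $\mathcal E$ contains the constants.

Call a subspace $W\subseteq\mathcal B_L$ a *Gaunt algebra* if it contains $1$ and is closed under $*$ and every $P_\ell$. Write $W_\ell=W\cap\mathcal H_\ell$. A *homomorphism* is a linear map $\varphi:W\to\mathcal B_L$ that fixes $1$ and commutes with these operations. Since $\langle u,v\rangle=P_0(u*v)$, homomorphisms are isometric. We write $\mathcal B_L^H$ for the signals fixed by a subgroup $H\subseteq O(3)$.

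**Theorem B.2.** *Let $W\subseteq\mathcal B_L$ be a Gaunt algebra.*

1. *Every homomorphism $W\to\mathcal B_L$ is the restriction of an element of $O(3)$.*
2. *Either $W=\mathcal B_L^H$ for some $H\subseteq O(3)$, or $L=3$ and $W$ is a rotation of $\mathcal E$.*

*Proof of Theorem B.1, assuming Theorem B.2.* Necessity for $L=3$ was shown in Section 4. For sufficiency we may take $b=1$ and work on an $O(3)$ invariant compact set.

Let $\mathcal M$ be the networks in $\mathcal G(L)$ with $a$ inputs and one output. Running networks in parallel shows that $\mathcal M$ is a vector space closed under $*$ and the $P_\ell$. Hence $\mathcal A=P_0\mathcal M$ is a unital algebra of invariant functions, and $\mathcal A\mathcal M\subseteq\mathcal M$. For each input $f$, the space $W(f)=\{N(f):N\in\mathcal M\}$ is a Gaunt algebra containing the channels of $f$.

Suppose that all functions in $\mathcal A$ agree on $f$ and $f'$. Then $\|N(f)\|=\|N(f')\|$ for all $N\in\mathcal M$, so $N(f)\mapsto N(f')$ is a well defined homomorphism. By Theorem B.2, $f'=Rf$ for some $R\in O(3)$. The Stone–Weierstrass theorem now shows that $\mathcal A$ is dense in the continuous invariant functions.

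Next, $F(f)\in W(f)$ for every $f$. If $W(f)=\mathcal B_L^H$, then $H$ fixes $f$, and hence fixes $F(f)$. If $W(f)$ is a rotation of $\mathcal E$, this follows from the hypothesis on $F$ and equivariance.

We finish with a standard localization argument (compare Azizian & Lelarge, 2021). Choose $N_f\in\mathcal M$ with $N_f(f)=F(f)$. The sets $\{\|N_f-F\|<\epsilon\}$ are open and invariant, and finitely many of them cover the domain. Let $\theta_i$ be a subordinate invariant partition of unity. Then $\|\sum_i\theta_iN_{f_i}-F\|<\epsilon$. Approximating the $\theta_i$ by elements of $\mathcal A$ gives the required network.

Finally, $t$ and $t^2$ are locally uniform limits of linear combinations of $1$ and the functions $\sigma(\alpha t+\beta)$. For nonpolynomial $\sigma$, these combinations are dense in $C(\mathbb R)$ (Leshno et al., 1993). For polynomial $\sigma$, take finite differences. Thus $\mathcal G_\sigma(L)$ approximates the identity and $u\mapsto u*u$, hence product layers, and hence all of $\mathcal G(L)$. ∎

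It remains to prove Theorem B.2.

### Descending to low degree

Call $u\in\mathcal H_\ell$ *flat* if $P_j(u^2)=0$ for all $0<j<\ell$. The elements of least positive degree in a Gaunt algebra are flat. For $u,v\in\mathcal H_\ell$ write $u\circ v=P_\ell(uv)$.

Flat harmonics are instances of the anticoherent states of Zimba (2006). The next proof uses their known description by partial traces (Giraud et al., 2015). The comparison of complementary partial traces is in the spirit of the quantum MacWilliams identities (Shor & Laflamme, 1997).

**Lemma B.3.** *Let $u\in\mathcal H_\ell$ be flat, with $\ell\geq3$ and $\|u\|=1$. Then $\ell\in\{3,4,6\}$. If $\ell=3$, then $P_4(u^2)\ne0$. If $\ell\in\{4,6\}$, then $g=u\circ u$ satisfies $\|g\|=\lambda$ and $g\circ g=\kappa g$, where $\lambda>0$ and $\kappa$ depend only on $\ell$.*

*Proof.* View $u$ as a unit tensor in $\mathcal S^{2\ell}$. Contracting $u\otimes\bar u$ over $2\ell-t$ pairs of indices gives a positive semidefinite operator $\rho_t$ on $\mathcal S^t$, of trace one. If $u$ is flattened into a matrix $M$, then $\rho_t=MM^*$ and $\rho_{2\ell-t}=M^T\bar M$. These two operators therefore have the same nonzero eigenvalues.

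The space $\operatorname{End}(\mathcal S^t)$ contains each spin $0,\dots,t$ once. Let $w_j(t)$ be the squared Frobenius norm of the spin $j$ part of $\rho_t$. Then $w_0(t)=1/(t+1)$, and we claim that
$$w_j(t+1)=\frac{(t+1)^2}{(t+1-j)(t+j+2)}\,w_j(t),\qquad j\le t.\tag{1}$$
The partial trace sends $\rho_{t+1}$ to $\rho_t$. By Schur's lemma it scales norms in spin $j$ by a constant, and its adjoint scales them by the same constant. Let $e=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$, and let $E_t$ be the compression of $e^{\otimes j}\otimes I^{\otimes(t-j)}$ to $\mathcal S^t$. This is a highest weight vector of spin $j$, and the adjoint sends $E_t$ to $E_{t+1}$. In the normalized monomial basis,
$$\|E_t\|^2=\sum_{k=0}^{t-j}\frac{\binom{t-j}{k}^2}{\binom tk\binom t{k+j}}=\binom tj^{-2}\sum_{k=0}^{t-j}\binom{k+j}j\binom{t-k}j=\binom tj^{-2}\binom{t+j+1}{2j+1}.$$
The ratio $\|E_t\|^2/\|E_{t+1}\|^2$ is the factor in (1).

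By (G2) and flatness, $w_j(t)=0$ unless $j=0$ or $j$ is even and at least $\ell$. So for $1\le s\le\ell$ we have $\rho_{\ell-s}=I/(\ell+1-s)$. Comparing with $\rho_{\ell+s}$ gives
$$\delta_s:=\sum_{j>0}w_j(\ell+s)=\frac1{\ell+1-s}-\frac1{\ell+1+s}.$$

If $\ell$ is odd, only $j=\ell+1$ contributes to $\delta_1$ and $\delta_2$. In particular $P_{\ell+1}(u^2)\ne0$. By (1), $\delta_2=\frac{\ell+2}2\delta_1$, which reads $4\ell=(\ell-1)(\ell+3)$. Hence $\ell=3$.

If $\ell$ is even, then $w_\ell(\ell+1)=\delta_1$, so $\alpha:=w_\ell(\ell+2)=\frac{\ell+2}{\ell(2\ell+3)}$. Only $j=\ell$ and $j=\ell+2$ contribute to $\delta_2$ and $\delta_3$, and (1) gives
$$\delta_3=\frac{(\ell+3)^2}{6(\ell+2)}\,\alpha+\frac{\ell+3}2(\delta_2-\alpha).$$
This simplifies to
$$\frac6{(\ell-2)(\ell+4)}=\frac2{\ell-1}-\frac{\ell+3}{6\ell},$$
or $(\ell-4)(\ell-6)(\ell+1)^2=0$.

In the even case, (G2) gives $\rho_{\ell+1}=I/(\ell+2)+\iota(g)$ for a fixed equivariant linear map $\iota$. Since $\|\iota(g)\|^2=\delta_1>0$, the map $\iota$ is a nonzero multiple of an isometry, and $\|g\|$ is a positive constant. The nonzero eigenvalues of $\rho_{\ell+1}$ equal $1/\ell$, so $\rho_{\ell+1}^2=\rho_{\ell+1}/\ell$. By (G2), the spin $\ell$ part of $\iota(g)^2$ is $c\,\iota(g\circ g)$ for a fixed $c$. Taking spin $\ell$ parts gives
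$$c\,(g\circ g)=\Big(\frac1\ell-\frac2{\ell+2}\Big)g.$$
The right side is nonzero, so we can divide by $c$. ∎

**Lemma B.4.** *Let $u,u'\in\mathcal H_\ell$ be flat unit vectors with $u\circ u=\mu u$ and $u'\circ u'=\mu u'$. Then $u'$ is a rotation of $u$.*

*Proof.* Invariant polynomials separate the orbits of a compact group. We show that they agree on $u$ and $u'$, by induction on their degree $m$. The cases $m=0,1$ are trivial.

The invariants of degree $m$ on $\mathcal S^{2\ell}$ are spanned by complete contractions of $m$ copies of the tensor. Such a contraction is described by a loopless $2\ell$-regular multigraph. With the vertices placed on a circle, the graphs without crossings already span (Rumer et al., 1932).

A graph without crossings is outerplanar, so some vertex has at most two neighbors. Hence two vertices share $r\ge\ell$ edges. Contract these edges first. The result lies in $\mathcal S^{2\ell-r}\otimes\mathcal S^{2\ell-r}$, which contains only spins $j\le\ell$. By (G2) it is an equivariant linear function of $P_0(u^2)=1$ and $P_\ell(u^2)=\mu u$. The complete contraction therefore equals $I_{m-2}(u)+\mu I_{m-1}(u)$, for fixed invariants of degrees $m-2$ and $m-1$. The same formula holds for $u'$. ∎

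Let $G_3,G_4,G_6$ be the full symmetry groups of the tetrahedron, cube and icosahedron. Their basic polynomial invariants have degrees $(2,3,4)$, $(2,4,6)$ and $(2,6,10)$. So $\mathcal B_d^{G_d}$ is spanned by $1$ and one harmonic $p_d$ of degree $d$. It follows that $p_d$ is flat and $p_d\circ p_d\in\mathbb Rp_d$. We take
$$p_3=xyz,\qquad p_4=x^4+y^4+z^4-\tfrac35.$$
The case of degree four in the next lemma is known in elasticity theory (Olive et al., 2022).

**Lemma B.5.** *Every flat element of $\mathcal H_3$ is a multiple of a rotation of $p_3$. For $d\in\{4,6\}$, every nonzero subspace $S\subseteq\mathcal H_d$ that consists of flat elements and is closed under $\circ$ is spanned by one rotation of $p_d$.*

*Proof.* In degree three $u\circ u=0$ by parity, so Lemma B.4 applies.

For the second claim, Lemma B.3 gives $\|u\circ u\|^2=\lambda^2\|u\|^4$ on $S$. Differentiate this identity at a unit vector $u$, using the symmetry of the trilinear form $\langle u\circ v,w\rangle=\int uvw$. The first two derivatives give
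$$u\circ(u\circ u)=\lambda^2u,\qquad 2\|u\circ v\|^2+\langle u\circ u,v\circ v\rangle=\lambda^2\big(\|v\|^2+2\langle u,v\rangle^2\big)\quad(v\in S).$$
Put $v=u\circ u$. By Lemma B.3 we obtain $2\langle u,u\circ u\rangle^2=\lambda^2+\kappa$.

Thus the odd function $\int u^3$ has constant absolute value on the unit sphere of $S$. It is not identically zero, because $\circ$ is nonzero on $S$. The sphere is therefore disconnected, and $\dim S=1$. After choosing signs, both its unit generator and $p_d/\|p_d\|$ satisfy $u\circ u=\lambda u$. Apply Lemma B.4. ∎

### Ascending with a Platonic harmonic

Fix $d\in\{3,4,6\}$ and $p=p_d$. The harmonics whose degree cannot be lowered by multiplication with $p$ form the spaces
$$K_\ell=\{u\in\mathcal H_\ell:\ P_j(pu)=0\text{ for all }j<\ell\}.$$
Let
$$s_6=(x^2-y^2)(y^2-z^2)(z^2-x^2),\qquad s_9=xyz\,s_6,$$
and let $s_{15}$ be the product of the linear forms of the fifteen mirrors of $G_6$.

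**Lemma B.6.** *Let $\ell>\max(d,4)$.*

1. *If $(d,\ell)$ is $(3,6)$, $(4,6)$, $(4,9)$ or $(6,15)$, then $K_\ell=\mathbb Rs_\ell$.*
2. *If $(d,\ell)$ is $(4,5)$ or $(6,8)$, then $P_2(u^2)\neq0$ for every nonzero $u\in K_\ell$.*
3. *In all other cases $K_\ell=0$.*

*Proof.* Let $\Gamma$ be the rotation group of the cube for $d=3,4$, and of the icosahedron for $d=6$. It preserves $p$ up to sign, and so preserves $K_\ell$.

*Reduction to a few coefficients.* The $2d$ roots of the binary form $\Phi$ of $p$ form a $\Gamma$ invariant multiset on the sphere. By the sizes of the orbits, they are the vertices of the octahedron, cube or icosahedron respectively. Place two opposite vertices at $X=0$ and $Y=0$, and write $\Phi=\sum_s\binom{2d}sa_sX^{2d-s}Y^s$. We obtain the following forms (compare Klein, 1884), where $q$ is the order of the rotations of $\Gamma$ about this axis.

| $d$ | $\Phi$ | nonzero $a_s$, up to a common factor | $q$ |
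|---|---|---|---|
| 3 | $XY(X^4-Y^4)$ | $(a_1,a_5)=(1,-1)$ | 4 |
| 4 | $XY(X^6+7X^3Y^3-8Y^6)$ | $(a_1,a_4,a_7)=(5,4,-40)$ | 3 |
| 6 | $XY(X^{10}+11X^5Y^5-Y^{10})$ | $(a_1,a_6,a_{11})=(7,1,-7)$ | 5 |

For the cube, the other six vertices have stereographic coordinates $t$ with $t^3=2^{-3/2}$ or $t^3=-2^{3/2}$. We have rescaled one variable in that row, which does not affect the vanishing of transvectants. In the other rows the coordinates are orthonormal.

Put $n=2\ell$ and $U=\sum_k\binom nkb_kX^{n-k}Y^k$. By (G1), $U\in K_\ell\otimes\mathbb C$ means that $(\Phi,U)_r=0$ for all even $r$ with $d<r\le2d$. The coefficient of $Y^k$ gives the equation
$$[r,k]:\qquad\sum_{s,i}(-1)^{s-i}\binom r{s-i}\binom{2d-r}i\binom{n-r}{k-i}a_s\,b_{k+r-s}=0.$$
Call $U$ *aligned* if $b_k=0$ whenever $q\nmid k$.

Every nonzero $\Gamma$ invariant subspace of $K_\ell\otimes\mathbb C$ contains a nonzero aligned form. To see this, suppose first that all its elements have $b_0=0$. They vanish at one vertex, hence at all vertices, so they are divisible by $\Phi$. Each of them can then be written as $u=P_\ell(pv)$ with $v$ of degree $\ell-d$, and
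$$\|u\|^2=\langle v,P_{\ell-d}(pu)\rangle=0,$$
a contradiction. So some element has $b_0\neq0$. Its projection onto the aligned forms, which are an eigenspace of a rotation of order $q$, is as required.

Consequently $K_\ell=0$ if there is no nonzero aligned solution, and $K_\ell$ is irreducible if the aligned solutions form a line.

Equation $[2d-2,1]$ expresses $b_0$ through later coefficients. In particular $X^n$ is not a solution, and by symmetry neither is $Y^n$. The equations $[2d,k]$ are recurrences that reach $b_{n-1}$. An aligned solution is therefore determined by $b_4$ when $d=3$, by $(b_3,b_6)$ when $d=4$, and by $(b_5,b_{10})$ when $d=6$.

*The case $d=3$.* Here $n\geq10$, and the recurrence is $b_{i+4}=b_i$ for $1\le i\le n-5$. With $C_i=\binom{n-4}i$, equation $[4,5]$ is
$$(2C_4-4C_5)b_8=(2C_4-4C_3)b_4.$$
Since $b_8=b_4$, a nonzero aligned solution requires $C_3=C_5$, that is, $n=12$.

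*The case $d=4$.* Here $n\geq10$, and the recurrence is $b_{i+6}=7b_{i+3}+8b_i$ for $1\le i\le n-7$. With $C_i=\binom{n-6}i$, equation $[6,k]$ is
$$(C_{k-1}-3C_k)b_{k+5}+(6C_k-16C_{k-1}+6C_{k-2})b_{k+2}+(24C_{k-2}-8C_{k-1})b_{k-1}=0.$$
For $2\le k\le n-6$, eliminate $b_{k+5}$ and divide by $-3(n-5)C_{k-2}/(k(k-1))$. This gives
$$(5n-20-7k)b_{k+2}+8(n-4-2k)b_{k-1}=0.$$
By the case $k=4$, a nonzero aligned solution is unique up to scale, with
$$(b_3,b_6,b_9)=\big(5n-48,\ -8(n-12),\ -16(n-18)\big).$$
If $n\ge14$, the case $k=7$ becomes $-144(n-13)(n-18)=0$. Thus $n\in\{10,12,18\}$.

*The case $d=6$.* Here $n\ge14$, and the recurrence is $b_{i+10}=11b_{i+5}+b_i$ for $1\le i\le n-11$. With $C_i=\binom{n-10}i$, equation $[10,k]$ is
$$(C_{k-1}-5C_k)b_{k+9}+(15C_k-36C_{k-1}+15C_{k-2})b_{k+4}+(5C_{k-2}-C_{k-1})b_{k-1}=0.$$
Take $k=6$ and eliminate $b_{15}$, whose coefficient is zero when $n=14$. Dividing by $-(n-9)C_4/6$ gives
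$$(n-20)b_5+(8n-130)b_{10}=0.$$
A nonzero aligned solution is again unique up to scale, with $(b_5,b_{10})=(8n-130,\,20-n)$. With $D_i=\binom{n-8}i$, equations $[10,1]$ and $[8,3]$ are
$$\begin{aligned}b_0&=(15n-186)b_5-(5n-51)b_{10},\\ b_0&=(D_3-8D_2+15D_1-8)b_5+(D_2-2D_3)b_{10}.\end{aligned}$$
Subtracting the first from the second gives
$$\tfrac56(n-5)(2n-25)(n-16)(n-30)=0.$$
Thus $n\in\{16,30\}$. This proves part 3, and shows that in the six remaining cases $K_\ell$ is zero or irreducible.

*Proof of part 1.* A polynomial that changes sign under each mirror occurring in $s_\ell$ is divisible by $s_\ell$. So no nonzero polynomial of lower degree has this property. Applying this to $\Delta s_\ell$ and to the harmonics $P_j(ps_\ell)$, $j<\ell$, shows that $s_\ell\in K_\ell$. The line $\mathbb Rs_\ell$ is $\Gamma$ invariant, so it equals $K_\ell$.

*Proof of part 2.* For $(4,5)$, consider the harmonics $u=xyz(\alpha x^2+\beta y^2+\gamma z^2)$ with $\alpha+\beta+\gamma=0$. The part of $pu$ of degree below five is odd in each variable, so it is a multiple of $xyz$. The coefficient is a symmetric linear function of $\alpha,\beta,\gamma$, and hence vanishes. This plane is therefore $K_5$.

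For $(6,8)$, consider the three dimensional irreducible representation of $\Gamma$ other than $\mathcal H_1$. By the character table, its multiplicity in $\mathcal H_j$ for even $j$ is $(j-2+2e_j)/10$, where $e_j=1,-2,0,2,-1$ for $j\equiv0,1,2,3,4\pmod5$. It occurs for $j=8$ and not for $j=0,2,4,6$. This copy is therefore $K_8$.

In both cases the traceless part of $\operatorname{Sym}^2K_\ell$ is irreducible, and $\mathcal H_2$ has no nonzero $\Gamma$ invariant vector. For $u\neq0$, the tensor $u\otimes u$ has a nonzero traceless part. So if $P_2(u^2)$ vanishes for one nonzero $u\in K_\ell$, it vanishes for all of them. Then $P_2(|h|^2)=0$ for every $h\in K_\ell\otimes\mathbb C$.

We use the standard formula for the complex harmonics $Y_{\ell m}$,
$$P_\ell(z^2Y_{\ell m})=\frac{2\ell(\ell+1)-1-2m^2}{(2\ell-1)(2\ell+3)}\,Y_{\ell m}.\tag{2}$$
If $P_2(|h|^2)=0$, then $\int z^2|h|^2=\frac13\|h\|^2$. By (2), the mean of $m^2$, weighted by the squared coefficients of $h$, must then be $\ell(\ell+1)/3$. This holds about any axis.

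For $h=xyz(x^2-y^2)\in K_5$, the mean is $16$ rather than $10$. The aligned form in $K_8\otimes\mathbb C$ has $(b_0,b_5,b_{10},b_{15})\propto(-112,-1,2,21)$. The weights $\binom{16}kb_k^2$ of $m=8,3,-2,-7$ are in the ratio $112:39:286:63$, so the mean is $47/2$ rather than $24$. Both cases give a contradiction. ∎

### Classification of Gaunt algebras

Let $W$ be a Gaunt algebra and $\varphi$ a homomorphism on it. We may transform $W$ by an element of $O(3)$, and compose $\varphi$ with another. Our aim is to identify $W$ and make $\varphi$ the identity. The case $W=\mathbb R$ is trivial, so let $d$ be the least positive degree with $W_d\neq0$. The next two propositions complete the proof of Theorem B.2.

**Proposition B.7.** *Theorem B.2 holds when $d\ge3$.*

*Proof.* By Lemmas B.3–B.5, $d\in\{3,4,6\}$, and we may assume that $p=p_d\in W$ and $\varphi(p)=p$.

*Band limit three.* Let $u\in W_3$ be orthogonal to $xyz$. As a symmetric traceless tensor it satisfies $u_{123}=0$. For cubic harmonics, $P_2(uv)$ is a nonzero multiple of the symmetric traceless part of $\sum_{a,b}u_{iab}v_{jab}$. The off-diagonal entries of $P_2(pu)=0$ give $u_{111}=u_{222}=u_{333}=0$. Hence
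$$u=c_1x(y^2-z^2)+c_2y(z^2-x^2)+c_3z(x^2-y^2).$$
The off-diagonal entries of $P_2(u^2)=0$ give $c_1c_2=c_2c_3=c_3c_1=0$. So $u$ lies on one of three lines, and the same holds for $\varphi(u)$.

It follows that $W$ is either $\mathcal B_3^{G_3}$ or a rotation of $\mathcal E$. The group $G_3$ acts transitively on the six unit vectors of these lines, so we can make $\varphi$ the identity.

*Band limit at least four.* If $d=4$ or $d=6$, then $W_d=\mathbb Rp$ by Lemma B.5. If $d=3$, then $W_4$ consists of flat elements, because $W_2=0$. It contains $P_4(p_3^2)$, which is a nonzero multiple of $p_4$, so $W_4=\mathbb Rp_4$. If a rotation $Rp_3$ lies in $W_3$, then $Rp_4=\pm p_4$. The function $|p_4|$ is maximal exactly on the coordinate axes, so $R$ permutes these axes and $Rp_3=\pm p_3$. Thus $W_3=\mathbb Rp$ as well.

Since $P_j(pu)\in W_j$ for $u\in W$ and $j\le L$, an element of $W_\ell$ lies in $K_\ell$ exactly when it is orthogonal to $P_\ell(pW_j)$ for all $j<\ell$. Therefore
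$$W_\ell=\Big(\sum_{j<\ell}P_\ell(pW_j)\Big)\oplus(W\cap K_\ell).\tag{3}$$
By induction on $\ell$, the spaces $W\cap K_\ell$ determine $W$, and the restrictions of $\varphi$ to them determine $\varphi$.

For $0<\ell\le\max(d,4)$ we have just seen that the first summand is all of $W_\ell$. For larger $\ell$, Lemma B.6 and $W_2=0$ leave only the lines $\mathbb Rs_\ell$ of part 1. At most one of these lines lies in $W$. Indeed, two are available only when $d=4$, and then $\langle s_6s_9,xyz\rangle=\|s_9\|^2>0$ would contradict $W_3=0$.

If none lies in $W$, let $H=G_d$. If $\mathbb Rs$ does, let $H$ be the subgroup of index two in $G_d$ that fixes $s$. In the second case, each harmonic fixed by $H$ is the sum of a $G_d$ invariant and a harmonic divisible by $s$, and $\deg s>d$. So in both cases $\mathcal B_L^H$ is a Gaunt algebra that contains $p$ and has least positive degree $d$. The preceding analysis applies to it, and it contains the same lines as $W$. By (3), $W=\mathcal B_L^H$.

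Finally, $\varphi$ is isometric and maps $W\cap K_\ell$ into $K_\ell$. So if $s$ is present, then $\varphi(s)=\pm s$. A reflection in $G_d$ corrects the sign, and then $\varphi$ is the identity by (3). ∎

**Proposition B.8.** *Theorem B.2 holds when $d\le2$.*

*Proof.* If $L=1$, then $W_1$ is a subspace of $\mathbb R^3$. It is the fixed space of $O(W_1^\perp)$, and its isometries extend to $\mathbb R^3$. Assume from now on that $L\ge2$. Then $W_2\neq0$, since the square of a nonzero linear form has a nonzero component of degree two.

*Finding an axis.* Identify $\mathcal H_0\oplus\mathcal H_2$ with the symmetric $3\times3$ matrices through their quadratic forms. By (G2), $W_0\oplus W_2$ is closed under matrix squaring, and $\varphi$ commutes with squaring. By polarization, the same holds for all polynomials of a matrix. A nonscalar symmetric $3\times3$ matrix has a simple eigenvalue, so $W$ contains a projection of rank one. Its image under $\varphi$ is a projection with the same trace. We may therefore assume that $z^2\in W$ and $\varphi(z^2)=z^2$.

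*Reduction to the circle.* Put $w=x+iy$, and take $Y_{\ell m}$ to be $w^m$ times a real polynomial in $z$. The eigenvalues in (2) are distinct for $m=0,\dots,\ell$. Hence the projections onto the spaces $\{\operatorname{Re}(cY_{\ell m}):c\in\mathbb C\}$ preserve $W$ and commute with $\varphi$. Also, $P_{\ell+2}(z^2Y_{\ell m})$ is a nonzero real multiple of $Y_{\ell+2,m}$, as its leading coefficient shows. Taking adjoints, $P_\ell(z^2Y_{\ell+2,m})$ is a nonzero real multiple of $Y_{\ell m}$.

It follows that $W$ and $\varphi$ are determined by the harmonics
$$[c;m,\epsilon]=z^\epsilon\operatorname{Re}(cw^m),\qquad\epsilon\in\{0,1\},\quad m+\epsilon\le L.$$
Let $M_{m,\epsilon}=\{c:[c;m,\epsilon]\in W\}$, with $c$ real when $m=0$. Set $M_{m,\epsilon}=0$ when $m+\epsilon>L$. These are real subspaces of $\mathbb C$, and $\varphi$ maps them isometrically into $\mathbb C$.

For $m\ge m'$ we have
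$$2[c;m,\epsilon]\,[c';m',\epsilon']=z^{\epsilon+\epsilon'}\Big(\operatorname{Re}(cc'w^{m+m'})+(1-z^2)^{m'}\operatorname{Re}(c\bar c'w^{m-m'})\Big).$$
Adding the indices $\epsilon$ modulo two, the two terms are
$$[cc';m+m',\epsilon+\epsilon']\quad\text{and}\quad[c\bar c';m-m',\epsilon+\epsilon'],\tag{4}$$
each multiplied by a nonzero, nonnegative, even function of $z$. Projecting the product therefore gives fixed positive multiples of the harmonics (4). Whenever their degrees are at most $L$, they are obtained from the factors by operations that preserve $W$ and commute with $\varphi$.

*The possible algebras.* If $M_{m,\epsilon}=0$ for all $m\ge1$, then $W$ consists of the polynomials in $z$, or of the even polynomials in $z$, of degree at most $L$. Both are fixed spaces, and $\varphi$ is induced by $z\mapsto\pm z$.

Otherwise let $N\geq1$ be least with $M_{N,\epsilon}\neq0$ for some $\epsilon$, and choose $\epsilon=0$ if possible. After rotations about the axis, $[1;N,\epsilon]$ lies in $W$ and is fixed by $\varphi$. Apply (4) with this factor. By minimality of $N$, only multiples of $N$ occur as values of $m$. Moreover, for $k\ge2$ and $kN+\eta\le L$,
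$$M_{kN,\eta}=M_{(k-1)N,\eta+\epsilon},$$
and $\varphi$ acts in the same way on both sides. Everything is thus determined by
$$A=M_{N,\epsilon}\ni1,\qquad B=M_{N,\epsilon+1},\qquad Z=M_{0,1}.$$

If $Z=\mathbb R$, multiplication by $z$ shows that $\epsilon=0$. When $N<L$ it also identifies $B$ with $A$, compatibly with $\varphi$. If $Z=0$, then (4) gives $\operatorname{Re}(c\bar c')=0$ for $c\in A$ and $c'\in B$. This leaves five cases.

Let $\rho$ be the rotation by $2\pi/N$ about the axis, and let $\tau$ be the reflection $y\mapsto-y$. Let $\zeta$ be the reflection $z\mapsto-z$ followed by the rotation by $\epsilon\pi/N$. On $[c;kN,\eta]$, the map $\tau$ conjugates $c$, and $\zeta$ multiplies $c$ by $(-1)^{\eta+k\epsilon}$. Hence $W=\mathcal B_L^H$, with $H$ as follows.

| $Z$ | $A$ | $B$, when within the band limit | generators of $H$ |
|---|---|---|---|
| $\mathbb R$ | $\mathbb C$ | $\mathbb C$ | $\rho$ |
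| $\mathbb R$ | $\mathbb R$ | $\mathbb R$ | $\rho,\tau$ |
| $0$ | $\mathbb C$ | $0$ | $\rho,\zeta$ |
| $0$ | $\mathbb R$ | $0$ | $\rho,\zeta,\tau$ |
| $0$ | $\mathbb R$ | $i\mathbb R$ | $\rho,\zeta\tau$ |

Since $\varphi$ fixes $1\in A$, its only freedom is the sign of $z$ when $Z=\mathbb R$, and the sign of $i$ when $i$ belongs to $A$ or $B$. The reflections $z\mapsto-z$ and $\tau$ correct these signs. ∎

### Polynomials that are not expressed exactly

**Proposition B.9.** *There is an $O(3)$ invariant polynomial on $\mathcal H_3^4$ that is not the restriction of a network in $\mathcal G(L)$, for any $L\geq3$.*

*Proof.* The rotation invariant trilinear form on $\mathcal H_3$ is unique up to scale. It is alternating, since it comes from a transvectant of odd order. As $\dim\mathcal H_3=7$, its Hodge dual is a nonzero alternating form in four arguments. This form is invariant under rotations and under $-I$.

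The part of a network that is linear in each of four inputs from $\mathcal H_3$ is a linear combination of binary trees of products and projections. Each tree multiplies two of the inputs directly, so it is symmetric in those two. Its antisymmetrization is therefore zero, whereas that of the alternating form is not. ∎
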